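# Optimal Radius Margin Bounds for Soft-Margin Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radius margin bounds estimate the leave-one-out (loo) error of a support vector machine (SVM) from a single training run. For soft-margin SVM with a bias term, several expressions of the form $a_1R^2e^T\alpha+a_2\sum_i\xi_i$ have been proposed, some with proofs and some as heuristics. We determine exactly which of them bound loo up to an additive constant. For L2-SVM, and for every loss $\xi^q$ with $q>1$, the condition is $a_1\ge1$ and $a_2\ge1$. For L1-SVM it is $a_1\ge1$, $a_2\ge2$ and $(a_1,a_2)\ne(1,2)$. At the excluded pair, a square-root correction is necessary and sufficient. We also find the optimal coefficients of the differentiable L1-SVM bound of Chung et al., and an asymptotically optimal nonlinear bound for L1-SVM with enough free support vectors. The upper bounds hold for all kernels and allow the support vectors to change. The coefficients are already optimal for the RBF kernel.

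## 1 Introduction

The parameters of an SVM are often chosen by minimizing an upper bound on the loo error, since loo itself requires many training runs. Radius margin bounds are the simplest such bounds. This paper finds the best possible ones for soft-margin SVM with an unregularized bias.

Let $x_1,\dots,x_l$ have labels $y_i\in\{1,-1\}$, with both classes present, and let $\phi$ be the feature map of a kernel $K$. For $q\ge1$, L$q$-SVM solves

$$\min_{w,b}\ \frac12\|w\|^2+\frac Cq\sum_{i=1}^l\xi_i^q,\qquad \xi_i=\big(1-y_i(w^T\phi(x_i)+b)\big)_+ ,\tag{1.1}$$

where $t_+=\max(t,0)$. Let $\alpha$ be a dual solution, $e$ the vector of ones, and $R$ the radius of the smallest ball containing all $\phi(x_i)$. We write

$$X\equiv R^2e^T\alpha,\qquad Y\equiv\sum_{i=1}^l\xi_i .$$

An index $p$ is an *error* if the decision function $f^p$ trained without it has $y_pf^p(x_p)\le0$, and $loo$ is the number of errors. If a solution is not unique, any choice is allowed. A pair $a_1,a_2\ge0$ is *admissible* for L$q$-SVM if there is a constant $c_0$ such that

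$$loo\le a_1X+a_2Y+c_0\tag{1.2}$$

for all kernels, all $C$ and all training sets.

Without the bias term, an error forces $\xi_p+\alpha_pK(x_p,x_p)\ge1$ (Jaakkola and Haussler, 1999; Zhang, 2001). The recent hard-margin results in (Raginsky and Recht, 2026) and (Hanneke and Kontorovich, 2026) also concern machines without a bias. With a bias, the standard arguments use the diameter in place of the radius. The hard-margin bound is $4R^2\|w\|^2$ (Vapnik and Chapelle, 2000). The $\xi\alpha$ bound of (Joachims, 2000), for L1-SVM with free support vectors, likewise uses an upper bound on pairwise distances. The expression $4X+Y$ was tested for L1-SVM in (Duan et al., 2003).

The closest work is (Chung et al., 2003). For L2-SVM it proves $loo\le4X+2Y$, and its Theorem 1 shows that this improves the classical bound. It obtains the pair $(4,1)$ if the support vectors never change. For L1-SVM it derives

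$$loo\le\Big(4R^2+\frac1C\Big)e^T\alpha\le\Big(4R^2+\frac1C\Big)\Omega,\qquad \Omega\equiv\|w\|^2+2CY,\tag{1.3}$$

and proposes $X+Y$ as a heuristic.

We answer three questions.

1. *Which pairs are admissible for L2-SVM?*

   Section 2 shows that the best pair is $(1,1)$. The same holds for every $q>1$, although the usual reduction to a hard margin is available only for $q=2$.

2. *Does L1-SVM behave in the same way?*

   It does not. Our main result, in Section 3, is that the coefficient of $Y$ jumps to 2 and a square-root term appears. As a consequence, the optimal form of the last bound in (1.3) is $(R^2+\frac2{3C})\Omega$ plus a constant.

3. *How much do free support vectors help?*

   Under a condition that can be read from $\alpha$, Section 4 gives the optimal bound for each ratio $Y/X$. It equals $4X+Y$ only when $Y\ge4X$, and is smaller otherwise.

## 2 Radius Margin Bounds for L2-SVM and Other Differentiable Losses

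A single error may have a small value of $\xi_p+R^2\alpha_p$, because removing the point can move the bias. We show that this cannot happen to many points of one class at once.

**Theorem 1** *For every $q>1$,*

$$loo\le\sum_{i=1}^l\min(1,\ \xi_i+R^2\alpha_i)+\frac{4q}{q-1}\le X+Y+\frac{4q}{q-1}.\tag{2.1}$$

*A pair is admissible if and only if $a_1\ge1$ and $a_2\ge1$.*

The inequality is proved in Appendix A. Appendix F contains the examples for all tightness claims in this paper. One of them shows that the additive term in (2.1) must have order $1/(q-1)$ as $q\to1$. By Appendix G, the tightness claims in Theorems 1–4 and Corollary 1 remain true when only the RBF kernel is allowed.

For $q=2$ the additive constant can also be determined. L2-SVM is a hard-margin SVM on the vectors $\tilde z_i=(\phi(x_i),\,y_ie_i/\sqrt C)$, where $e_i$ is the $i$th unit vector. Let $\tilde w$ be its weight vector and $\tilde R$ the radius of these vectors. Then $\|\tilde w\|^2=e^T\alpha=CY$ and $\tilde R^2\le R^2+1/C$, so $\tilde R^2\|\tilde w\|^2\le X+Y$.

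**Theorem 2** *If L2-SVM has $loo=L\ge2$, then*

$$\tilde R^2\|\tilde w\|^2\ge L-2+\frac1{L-1},\tag{2.2}$$

*and equality occurs for every even $L\ge4$. Hence $loo<\tilde R^2\|\tilde w\|^2+2$ always holds, and 2 cannot be lowered.*

The proof is in Appendix B. This extends the comparison in Theorem 1 of (Chung et al., 2003), which is the last inequality in

$$loo<\tilde R^2\|\tilde w\|^2+2\le\Big(4R^2+\frac2C\Big)\|\tilde w\|^2\le4\tilde R^2\|\tilde w\|^2 .$$

To check the middle inequality, let $B=(4R^2+2/C)\|\tilde w\|^2$, so that $\tilde R^2\|\tilde w\|^2\le B/2$. For a positive $i$ and a negative $j$ we have $\tilde w^T(\tilde z_i-\tilde z_j)\ge2$ and $\|\tilde z_i-\tilde z_j\|^2\le4R^2+2/C$. Thus $2\le B/2$.

## 3 Radius Margin Bounds for L1-SVM

For L1-SVM the dual variables are capped at $C$, and a point at the cap offers no resistance to a change of the bias. Points below the cap still do, which gives a first bound.

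**Lemma 1** *Let $r^2=\max(R^2,1/C)$, and let $E$ be the set of errors of L1-SVM in one class. Then $\sum_{p\in E}(1-r^2\alpha_p)_+\le2$. Consequently,*

$$loo\le\max(R^2,1/C)\,e^T\alpha+4.\tag{3.1}$$

The proof is in Appendix C. If $CR^2\ge1$, the lemma gives $loo\le X+4$.

For smaller $C$, removing a positive point may move the bias until the negative points reach their margin. The errors of one class must then be charged to the slacks of both classes, so each slack is counted twice.

**Theorem 3** *For L1-SVM,*

$$loo\le X+2Y+\varepsilon(X,Y),\qquad \varepsilon(X,Y)\equiv2\sqrt{\min(4X,Y)}+10.\tag{3.2}$$

*There are training sets with arbitrarily large $Y$ on which*

$$loo\ge X+2Y+\sqrt Y/10.\tag{3.3}$$

*A pair is admissible if and only if $a_1\ge1$, $a_2\ge2$ and $(a_1,a_2)\ne(1,2)$.*

Inequality (3.2) is proved in Appendix D. It implies that the stated pairs are admissible, since $\sqrt t\le\delta t+1/(4\delta)$ for all $\delta>0$. The theorem also shows that neither $X+Y$ nor $4X+Y$ bounds loo for all training sets, whatever constant is added.

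For gradient methods, (Chung et al., 2003) uses $(R^2+\Delta/C)\Omega$ and shows that it is differentiable for the RBF kernel. We can now identify the optimal bound of this type.

**Corollary 1** *For L1-SVM,*

$$loo\le\Big(R^2+\frac2{3C}\Big)\Omega+7 .$$

*The expression $(a_1R^2+a_2/C)\Omega$ bounds loo up to an additive constant if and only if $a_1\ge1$ and $a_2\ge2/3$.*

**Proof.** By duality $\Omega=e^T\alpha+CY$, so $X\le R^2\Omega$. If $CR^2\ge1$, use (3.1). Otherwise (3.1) gives $loo\le e^T\alpha/C+4$. Also, (3.2) and $4\sqrt X\le2X+2$ give $loo\le3X+2Y+12$. Averaging these with weights $2/3$ and $1/3$ yields $loo\le X+2\Omega/(3C)+20/3$. Necessity is shown in Appendix F. $\square$

## 4 L1-SVM with Free Support Vectors

Call $i$ *free* if $0<\alpha_i<C$, and define

$$k_\pm\equiv\sum_{i\text{ free},\ y_i=\pm1}\Big(1-\frac{\alpha_i}C\Big)+\sum_{i\text{ free},\ y_i=\mp1}\frac{\alpha_i}C .$$

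Thus $Ck_\pm$ is the dual mass that the free variables can absorb when a point of class $\pm1$ is removed. Since $y^T\alpha=0$, both numbers are integers. Both are positive as soon as a free support vector exists. Let

$$\Phi(X,Y)\equiv\begin{cases}X+2Y&\text{if }Y\le X,\\ Y+2\sqrt{XY}&\text{if }X\le Y\le4X,\\ 4X+Y&\text{if }Y\ge4X.\end{cases}$$

**Theorem 4** *If L1-SVM has $k_+\ge2$ and $k_-\ge2$, then*

$$loo\le\Phi(X,Y)+\varepsilon(X,Y).$$

*For every $\theta>0$ there is a sequence of such training sets with $loo\to\infty$, $Y/X\to\theta$ and $loo/\Phi(X,Y)\to1$.*

The inequality is proved in Appendix E. Its assumption concerns only the solution on the whole training set.

## 5 Discussion and Conclusion

The experiments in (Chung et al., 2003) favor $\tilde R^2\|\tilde w\|^2$ over the smaller quantities $(R^2+\Delta/C)\|\tilde w\|^2$ with $\Delta=0.5$ and $0.25$. This was read as evidence that tightness may be secondary. Our results allow another reading. After each criterion is multiplied by the least factor that makes it a bound up to a constant, the three become

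$$\tilde R^2\|\tilde w\|^2\le 2X+Y\le4X+Y .$$

The criterion that performed best is then the tightest. This does not prove that tighter bounds select better models.

Our optimality claims are worst-case statements about the stated families of bounds. Bounds that use more information, such as the span bound, can be smaller on a particular data set. When $\min(k_+,k_-)=1$, Theorem 3 applies, but we have not determined the optimal bound for that subcase.

## A Proof of Theorem 1

We begin with notation used in all appendices. Replace $\phi(x_i)$ by $z_i=\sqrt C\phi(x_i)$, $w$ by $w/\sqrt C$, and $\alpha$ by $\alpha/C$. This preserves $loo$, $X$ and $Y$, so **from now on $C=1$**.

Write $f(z)=w^Tz+b$ and $m_i=y_if(z_i)$. The optimality conditions are $w=\sum_i\alpha_iy_iz_i$, $y^T\alpha=0$, and

$$\begin{aligned}q>1:&\quad \alpha_i=(1-m_i)_+^{q-1};\\ q=1:&\quad 0\le\alpha_i\le1,\quad \alpha_i=1\text{ if }m_i<1,\quad \alpha_i=0\text{ if }m_i>1.\end{aligned}\tag{A.1}$$

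Let $A=e^T\alpha/2$. It is positive, since otherwise $f$ would be constant with all $m_i\ge1$. Define

$$u=\frac1A\sum_{y_i=1}\alpha_iz_i,\qquad V_+=\sum_{y_i=1}\alpha_i\|z_i-u\|^2,\qquad Y_+=\sum_{y_i=1}\xi_i,$$

and define $v,V_-,Y_-$ in the same way for the negative class. Then $w=A(u-v)$ and $X=2AR^2$. If $o$ is the center of the smallest ball and $\bar z=\sum_j\lambda_jz_j$ is a convex combination, then

$$\sum_j\lambda_j\|z_j-\bar z\|^2=\sum_j\lambda_j\|z_j-o\|^2-\|\bar z-o\|^2\le R^2-\|\bar z-o\|^2.\tag{A.2}$$

In particular, $V_++V_-\le X$.

A superscript $p$ denotes the solution without point $p$, with $\alpha_p^p=0$. By symmetry we always take $y_p=1$. Put

$$d_p=w-w^p,\qquad g_p=f-f^p,\qquad G_p=g_p(z_p).$$

Because $y^T(\alpha-\alpha^p)=0$, we have $\|d_p\|^2=\sum_i(\alpha_i-\alpha_i^p)(m_i-m_i^p)$. That is,

$$\|d_p\|^2+\sum_{i\ne p}D_{pi}=\alpha_pG_p,\qquad D_{pi}\equiv(\alpha_i^p-\alpha_i)(m_i-m_i^p)\ge0,\tag{A.3}$$

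where the sign follows from (A.1). Comparisons of this kind are standard in stability analysis (Zhang, 2001; Bousquet and Elisseeff, 2002). We keep the terms $D_{pi}$ because they control the bias. Since $g_p$ is affine, we also have

$$(1-\lambda_p)G_p=d_p^T(z_p-\bar z)+\sum_{j\ne p}\lambda_jg_p(z_j).\tag{A.4}$$

Now let $q>1$ and $c=q-1$. Every error has $\alpha_p>0$. Indeed, if $\alpha_p=0$, then (A.3) gives $w^p=w$, and $m_i^p=m_i$ whenever $\alpha_i>0$. Hence $f^p=f$ and $m_p^p\ge1$.

Let $F$ be the set of positive errors with $\delta_j\equiv1-\xi_j-R^2\alpha_j>0$, and let $\Sigma=\sum_{j\in F}\delta_j$. It suffices to show $\Sigma\le2+2/c$, since adding this inequality for the two classes gives (2.1).

Suppose that $\Sigma>2+2/c$. On $F$ we have $0<\xi_j<1$ and $0<\alpha_j<1$. Set

$$\lambda_j=\frac{\delta_j}\Sigma<\frac12,\qquad \bar z=\sum_{j\in F}\lambda_jz_j,\qquad \Lambda=\sum_{j\in F}\frac{\lambda_j^2}{\alpha_j}.$$

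For distinct $p,j\in F$, put $\gamma=g_p(z_j)$, so that $D_{pj}=((\xi_j+\gamma)_+^c-\xi_j^c)\gamma$. We claim that

$$2\lambda_j\gamma\le\frac{D_{pj}}{\alpha_p}+\frac{\alpha_p\lambda_j^2}{c\,\alpha_j}.\tag{A.5}$$

This is clear if $\gamma\le0$. For $\gamma>0$ there are two cases.

- If $c\ge1$ or $\xi_j+\gamma\le1$, the derivative of $s^c$ is at least $c\xi_j^c=c\alpha_j$ on $[\xi_j,\xi_j+\gamma]$. So $D_{pj}\ge c\alpha_j\gamma^2$, and (A.5) follows from the arithmetic-geometric mean inequality.
- Otherwise $D_{pj}\ge(1-\xi_j^c)\gamma\ge c(1-\xi_j)\gamma\ge c\Sigma\lambda_j\gamma\ge2\lambda_j\gamma$, and we use $\alpha_p<1$.

Insert (A.5) and $2d_p^T(z_p-\bar z)\le\|d_p\|^2/\alpha_p+\alpha_p\|z_p-\bar z\|^2$ into twice (A.4). With (A.3), this gives

$$(1-2\lambda_p)G_p\le\alpha_p\big(\|z_p-\bar z\|^2+\Lambda/c\big).$$

As $p$ is an error, $G_p\ge1-\xi_p$. The left side is therefore at least $1-\xi_p-2\lambda_p=R^2\alpha_p+(\Sigma-2)\lambda_p$. Multiply by $\lambda_p/\alpha_p$, sum over $F$, and apply (A.2). The result is $(\Sigma-2)\Lambda\le\Lambda/c$, a contradiction. $\square$

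## B Proof of Theorem 2

We work with the hard-margin form and drop the tildes. All training margins are now at least 1, with equality at support vectors. Thus $\|w\|^2=2A$ and $\|u-v\|^2=2/A$. Applying (A.2) to each class gives

$$V_++V_-\le2AR^2-A\|u-v\|^2/2=R^2\|w\|^2-1.\tag{B.1}$$

Let $p$ be a positive error. It is a support vector by Appendix A. Its extra coordinate does not occur in $w^p$, so it is also an error of the hard-margin form, and $G_p\ge1$. Put $a=\alpha_p/A$.

We have $g_p\le0$ at the other positive support vectors and $g_p\ge0$ at the negative ones. Hence $g_p(u)\le aG_p$ and $g_p(v)\ge0$. Moreover,

$$d_p^Tw^p=\sum_i\alpha_i^p(m_i-m_i^p)\ge0,$$

so $\|d_p\|^2\le d_p^Tw$. Write $d_p=sw+d_\perp$ with $d_\perp$ orthogonal to $w$. Then

$$\|d_\perp\|^2\le2As(1-s),\qquad 0\le2s=g_p(u)-g_p(v)\le aG_p .$$

Since $w^T(z_p-u)=0$, we have $(1-a)G_p\le G_p-g_p(u)\le\|d_\perp\|\,\|z_p-u\|$. With $s'=s/G_p\le a/2\le1/2$,

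$$\frac{s(1-s)}{G_p^2}\le s'(1-s')\le\frac a2\Big(1-\frac a2\Big).$$

Together these inequalities give

$$\alpha_p\|z_p-u\|^2\ge\psi(a)\equiv\frac{(1-a)^2}{1-a/2}=\frac2{2-a}-2a .$$

The function $\psi$ is convex and decreasing on $[0,1]$. The values of $a$ over all $L$ errors sum to at most 2. By Jensen's inequality, $V_++V_-\ge L\psi(2/L)=(L-2)^2/(L-1)$. With (B.1), this is (2.2). $\square$

## C Proof of Lemma 1

For $q=1$, split

$$D_{pi}=(\alpha_i^p-\alpha_i)(1-m_i^p)+(\alpha_i-\alpha_i^p)(1-m_i).$$

The second term is nonnegative by (A.1). Evaluating the first by (A.1), we obtain from (A.3)

$$\|d_p\|^2+\Gamma_p\le\alpha_pG_p,\qquad \Gamma_p\equiv\sum_{i\ne p}\big[(1-\alpha_i)(1-m_i^p)_++\alpha_i(m_i^p-1)_+\big].\tag{C.1}$$

Here $r=\max(R,1)$. Let $F$ be the set of positive errors with $\delta_j\equiv1-r^2\alpha_j>0$, and suppose that $\Sigma=\sum_{j\in F}\delta_j>2$. Then $|F|\ge3$, and each $j\in F$ has $\alpha_j<1$ and $m_j\ge1$.

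First, all points of $F$ are free. If not, choose $p\in F$ with $\alpha_p=0$ and, among these, with $m_p$ largest. Any other $j\in F$ has $m_j\le m_p$. By (C.1), $w^p=w$ and $m_j^p\ge1$. Hence $m_p^p=m_j^p+m_p-m_j\ge1$, which is impossible for an error.

So $m_j=1$ and $G_j\ge1$ on $F$. Put $\lambda_j=\delta_j/\Sigma<\delta_j/2$ and $\bar z=\sum_{j\in F}\lambda_jz_j$. By (A.2), some $p\in F$ has $\|z_p-\bar z\|\le r$.

For the other $j\in F$ we have $1-m_j^p=g_p(z_j)$ and $1-\alpha_j\ge\delta_j\ge2\lambda_j$. Thus $2\sum_{j\ne p}\lambda_jg_p(z_j)\le\Gamma_p$. By (A.4), (C.1), $r\ge1$ and $G_p\ge1$,

$$2(1-\lambda_p)G_p\le2r\|d_p\|+\Gamma_p\le1+r^2(\|d_p\|^2+\Gamma_p)\le(1+r^2\alpha_p)G_p .$$

This says $2\lambda_p\ge\delta_p$, a contradiction. Hence $\Sigma\le2$ and $|E|\le r^2\sum_{p\in E}\alpha_p+2$. Adding the two classes gives (3.1). $\square$

## D Proof of Theorem 3

If $R\ge1$, then (3.2) follows from (3.1). Let $R<1$, and let $M_\pm$ be the sum of $\alpha_p$ over the errors of class $\pm1$. Lemma 1 gives

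$$loo\le M_++M_-+4.\tag{D.1}$$

We prove that

$$M_+\le Y+V_++\varepsilon_+,\qquad \varepsilon_+\equiv1+\min\big(2\sqrt X,\ 2+\sqrt{2Y_-}\big).\tag{D.2}$$

This and its counterpart for the negative class imply (3.2), because $V_++V_-\le X$ and $\varepsilon_++\varepsilon_-+4\le\varepsilon(X,Y)$. Since $M_+\le A$, we may assume $A\ge1$.

Let $I$ be the set of positive support vectors. For $p\in I$, (C.1) gives $G_p\ge0$, so $m_p^p\le m_p\le1$. We need two facts about the reduced solutions. The second is the firm nonexpansiveness familiar from proximal maps (Moreau, 1965).

**Lemma 2** *For $p,j\in I$, we have $\|d_p\|\le2R$ and $\|d_p-d_j\|^2\le(d_p-d_j)^T(z_p-z_j)$.*

**Proof.** Put $c_i=y_i(\alpha_i-\alpha_i^p)$. Then $\sum_{i\ne p}c_i=-\alpha_p$, and $c_ig_p(z_i)=-D_{pi}\le0$ for $i\ne p$. Let $z_k$ minimize $g_p$ over the training points. Then

$$\sum_{i\ne p}c_ig_p(z_i)\le-\alpha_pg_p(z_k).$$

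This is immediate if $g_p(z_k)\le0$. Otherwise it holds because all $c_i$ with $i\ne p$ are nonpositive. Now (A.3) gives $\|d_p\|^2\le\alpha_pd_p^T(z_p-z_k)\le2R\|d_p\|$.

Next, let $\hat\alpha^p$ be $\alpha^p$ with its $p$th entry set to 1. As $m_p^p\le1$, the pair $(\hat\alpha^p,m^p)$ satisfies (A.1) at every index. Also $y^T\hat\alpha^p=1$ and $\sum_i\hat\alpha_i^py_iz_i=w^p+z_p$. The biases therefore cancel in

$$0\ge\sum_i(\hat\alpha_i^p-\hat\alpha_i^j)(m_i^p-m_i^j)=(w^p+z_p-w^j-z_j)^T(w^p-w^j).$$

Since $w^p-w^j=d_j-d_p$, this is the second claim. $\square$

We now average the reduced solutions with weights $\alpha_p$. The mean and variance of a family of reduced solutions are also used, for a different purpose, in (Hanneke and Kontorovich, 2026). With all sums over $p\in I$, define

$$H=\sum\alpha_pG_p,\qquad \Gamma=\sum\alpha_p\Gamma_p,\qquad \bar d=\frac1A\sum\alpha_pd_p,\qquad J=\bar d^Tw,$$

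$$S=\sum\alpha_p\|d_p-\bar d\|^2,\qquad T=\sum\alpha_p(d_p-\bar d)^T(z_p-u),\qquad W=V_+-T .$$

Summing the second claim of Lemma 2 with weights $\alpha_p\alpha_j/(2A)$ gives $S\le T$. Since $2T\le S+V_+$,

$$0\le T-S\le W.\tag{D.3}$$

Summing (C.1) with weights $\alpha_p\le1$ gives

$$A\|\bar d\|^2+S+\Gamma\le H.\tag{D.4}$$

For $p\in I$, the number $\xi_p+G_p=1-m_p^p$ is nonnegative, and is at least 1 at an error. As $\alpha_p\xi_p=\xi_p$,

$$M_+\le Y_++H.\tag{D.5}$$

The negative class limits the movement of the bias:

$$Ag_p(v)=\sum_{y_i=-1}\alpha_i(m_i^p-1)+\sum_{y_i=-1}\alpha_i(1-m_i)\le\Gamma_p+Y_- .$$

Insert this into $G_p=g_p(v)+d_p^T(z_p-u)+d_p^Tw/A$ and sum with weights $\alpha_p$:

$$H\le Y_-+\Gamma/A+T+J.\tag{D.6}$$

By (D.4), $\Gamma\le H$, so $(1-1/A)H\le Y_-+T+J$. Using $M_+\le A$ and (D.5), we get

$$M_+-1\le(1-1/A)M_+\le Y+V_++(J-W).\tag{D.7}$$

It remains to bound $J-W$ in two ways. Note that $\|w\|^2=\sum_i\alpha_im_i\le2A$. By Lemma 2 and (D.3),

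$$J-W\le2R\sqrt{2A}=2\sqrt X .$$

By (D.4), (D.6), $A\ge1$ and (D.3),

$$J^2\le2A\|\bar d\|^2\le2(H-S-\Gamma)\le2(Y_-+W+J).$$

Hence $J\le1+\sqrt{1+2Y_-+2W}\le2+\sqrt{2Y_-}+W$. Substituting the two bounds in (D.7) proves (D.2). $\square$

## E Proof of Theorem 4

Since $\Phi(X,Y)\ge X$, we may again assume $R<1$. For free $i$, let $c_i=1-\alpha_i$ if $y_i=1$, and $c_i=\alpha_i$ if $y_i=-1$. The point $z_0=\sum_{i\text{ free}}c_iz_i/k_+$ is a convex combination of training points.

Free points have $m_i=1$. So for $p\in I$, the definition of $\Gamma_p$ gives

$$\Gamma_p+(1-\alpha_p)G_p\ge\sum_{i\text{ free}}c_i\,(g_p(z_i))_+\ge k_+(g_p(z_0))_+\ge2g_p(z_0).$$

With (C.1), this gives $\|d_p\|^2+2g_p(z_0)\le G_p$. Therefore

$$G_p\le2d_p^T(z_p-z_0)-\|d_p\|^2\le\|z_p-z_0\|^2 .$$

Let $s=R+\|u-o\|\le2R$. Then $\|u-z_0\|\le s$, so (D.5) yields $M_+\le Y_++V_++As^2$. Also, (A.2) yields $V_+\le As(2R-s)$. Combine this bound on $M_+$ with (D.2), using weights $1-\tau$ and $\tau$, where $\tau\in[0,1]$:

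$$M_+\le Y_++\tau Y_-+A(2Rs-\tau s^2)+\varepsilon_+ .$$

The expression $2Rs-\tau s^2$ is at most $R^2/\tau$ if $\tau>0$, and at most $4R^2$ if $\tau=0$. Adding the two classes in (D.1), we obtain

$$loo-\varepsilon(X,Y)\le\min\Big(4X+Y,\ \inf_{0<\tau\le1}\big[X/\tau+(1+\tau)Y\big]\Big).$$

Take $\tau=1$ if $Y\le X$, take $\tau=\sqrt{X/Y}$ if $X<Y<4X$, and use the first term otherwise. $\square$

## F Tightness of the Bounds: Examples

Let $e_*,e_0,e_1,\dots$ be orthonormal. Every example contains the *base points*

$$z_i=y_ite_0+\rho e_i,\qquad i=1,\dots,2n,$$

with $n\ge2$ in each class. Regular simplices are also extremal for the VC dimension of margin classifiers (Hush and Scovel, 2001).

The base points are equidistant from their centroid, so their squared radius is $t^2+\rho^2(1-\frac1{2n})$. Each example has a symmetry exchanging the classes, so it suffices to remove a positive base point $p$. The full solution always has $b=0$. For $q=1$, each reduced solution below has a free variable, so $b^p$ is unique. The conclusions therefore do not rely on an unfavorable choice of the bias.

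### F.1 The coefficients for $q>1$

Take $t=0$ and $\rho^2=(1-\xi)/\xi^{q-1}$, where $0<\xi<1$. All slacks equal $\xi$, so $X=(l-1)(1-\xi)$ and $Y=l\xi$.

The vector $w^p$ is unique. By symmetry, the reduced solution thus has common values $\alpha_\pm,\xi_\pm$ in each class. From $(n-1)\alpha_+=n\alpha_-$ we get $\alpha_+>\alpha_-$ and $\xi_+>\xi_-$. The equations $\rho^2\alpha_\pm\pm b^p=1-\xi_\pm$ then give $f^p(z_p)=b^p<0$. Hence $loo=l$.

Letting $l\to\infty$ in (1.2) gives $a_1(1-\xi)+a_2\xi\ge1$ for all $\xi\in(0,1)$. So $a_1,a_2\ge1$.

### F.2 The additive term as $q\to1$

Let $c=q-1\le1/2$, $n=\lfloor1/c\rfloor$, $\rho=0$ and $2nt^2=1/4$. The common slack solves $1-\xi=\xi^c/4$, so $\xi\ge3/4$ and $1-\xi\ge3/16$. Thus $X+Y\le\frac14+l-\frac{3n}8$.

The reduced solution satisfies

$$\xi_-=(1-1/n)^{1/c}\xi_+<\xi_+/2,\qquad \xi_++\xi_-=2-\xi_-^c/2 .$$

These relations force $\xi_+>1$. Since $z_p$ coincides with the other positive points, $loo=l$. Hence $loo-X-Y\ge3n/8-1/4$.

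### F.3 Equality in Theorem 2

Let $q=2$ and $\rho>0$. The vectors $\tilde z_i$ are isometric to base points with $\tilde\rho^2=\rho^2+1$. All dual variables equal $1/(lt^2+\tilde\rho^2)$, so

$$\tilde R^2\|\tilde w\|^2=\frac{lt^2+(l-1)\tilde\rho^2}{lt^2+\tilde\rho^2}.$$

The reduced solution has $\alpha_+=A'/(n-1)$ and $\alpha_-=A'/n$, where $A'>0$ and $b^p$ solve $2A't^2+\tilde\rho^2\alpha_\pm\pm b^p=1$. Thus

$$f^p(z_p)=2A't^2+b^p=2A'\Big(t^2-\frac{\tilde\rho^2}{l(l-2)}\Big).$$

For $t^2=\tilde\rho^2/(l(l-2))$ we get $loo=l$ and equality in (2.2). A slightly smaller $t$ makes all errors strict, so the constant 2 does not depend on how ties are counted.

### F.4 The coefficients for $q=1$

Take $2nt^2=\xi$ and $\rho^2=1-2\xi$, where $0<\xi<1/2$. Then $\alpha=e$ is optimal and all slacks equal $\xi$. Hence

$$X=\xi+(l-1)(1-2\xi),\qquad Y=l\xi,\qquad \Omega=l(1+\xi).$$

Without $p$, take $\alpha_+=1$, $\alpha_-=1-1/n$ and $b^p=(1-1/n)(1-\xi)-1$. The negative margins equal 1 and the positive margins are below 1, so this solution is optimal. It gives $f^p(z_p)=-1/n$, so $loo=l$.

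Letting $l\to\infty$ in (1.2) gives $a_1(1-2\xi)+a_2\xi\ge1$. Therefore $a_1\ge1$ and $a_2\ge2$.

For Corollary 1, the same example gives $(a_1(1-2\xi)+a_2)(1+\xi)\ge1$, so $a_2\ge2/3$. To bound $a_1$, take instead $t=0$ and $\rho^2\ge2$. Then $\alpha_i=1/\rho^2$ and $\Omega=l/\rho^2$. The reduced solution is

$$\alpha_+=\frac l{(l-1)\rho^2},\qquad \alpha_-=\frac{l-2}{(l-1)\rho^2},\qquad b^p=-\frac1{l-1}.$$

Again $loo=l$, so $a_1+a_2/\rho^2\ge1$. Letting $\rho\to\infty$ gives $a_1\ge1$.

### F.5 The square-root term

Let $q=1$ and let $k$ be a large integer. Put

$$\omega=4k,\qquad n=9k(4k-1)+1,\qquad t=\frac{\omega-1}{2n},$$

$$h=\frac23-t,\qquad \xi=\frac29-\frac{2t}3,\qquad \rho^2=1-\xi-\omega t .$$

Note that $\omega t=\frac29(1-\frac1n)$. For each $y,s\in\{1,-1\}$, add $k$ copies of

$$z_{y,s}=he_*+(ye_0+se_*)/\omega$$

with label $y$. Setting all $\alpha_i=1$ gives $w=\omega e_0+\rho\sum_{i\le2n}y_ie_i$. The base points have margin $1-\xi$ and the added points have margin 1, so this solution is optimal.

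Remove $p$, and define $\mu$ by $2\mu+1=\omega(1/3-t)$. For large $k$ we have $0<\mu<k-1$. Lower the total dual mass on $z_{1,1}$ by $\mu$, and that on $z_{-1,-1}$ by $\mu+1$, equally among the copies. The equality constraint is preserved. With $b^p=-h/3$,

$$d_p=\tfrac13(e_0-e_*)+\rho e_p,\qquad g_p(z)=d_p^Tz+h/3 .$$

The new margins are:

- $1-(1-ys)/(3\omega)$ at $z_{y,s}$;
- $1-\xi-2/9$ at the other positive base points;
- $1$ at the negative base points.

They satisfy (A.1), so this is the reduced solution. It has $f^p(z_p)=\omega t-2/9<0$. Hence $loo\ge2n$.

As $k\to\infty$, we have $\rho^2=5/9+O(1/\omega)$ and $\|z_{y,s}\|^2\to4/9$. So $R^2\le\rho^2+t^2$ for large $k$. Using $\rho^2+2\xi=1-2t/3+2/(9n)$,

$$X+2Y\le(2n+\omega)(\rho^2+t^2)+4n\xi=2n-\tfrac23\omega+\tfrac59\omega+O(1).$$

Thus $loo-X-2Y\ge\omega/9-O(1)$. Since $Y=2n\xi$ satisfies $Y/\omega^2\to1$, this proves (3.3) and excludes the pair $(1,2)$.

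### F.6 Tightness of Theorem 4

Let $q=1$, $h>0$, $\rho\ge0$ and $2h^2+\rho^2\le1$. Put

$$\eta=h^2(1-1/n),\qquad \omega=\sqrt{2n\eta+2},\qquad t=\eta/\omega .$$

For each label $y$, add two copies of $he_*+ye_0/\omega$. Take $\alpha_i=1$ on the base points and $\alpha_i=1/2$ on the added points. The added points have margin 1, and the base points have slack $\xi=1-\eta-\rho^2>h^2$. So this solution is optimal, and $k_\pm=2$.

Remove $p$. Raise the total mass of the positive added points by $(1+\eta)/2$, and lower that of the negative ones by $(1-\eta)/2$, equally among the copies. All four stay free. With $b^p=-h^2$,

$$g_p(z)=(\rho e_p-he_*)^Tz+h^2 .$$

This function vanishes at the added points and equals $h^2<\xi$ at the remaining base points. Hence (A.1) holds. Since $f^p(z_p)=\eta-h^2<0$, we have $loo\ge2n$.

As $n\to\infty$, we have $Y/(2n)\to Y_0$ and $\limsup X/(2n)\le X_0$, where $X_0$ comes from a ball with the center shown below.

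| Parameters | Center | $X_0$ | $Y_0$ | Range of $Y_0/X_0$ |
|---|---|---|---|---|
| $\rho^2=1-2h^2,\ h\le\rho$ | $0$ | $\rho^2$ | $h^2$ | $(0,1]$ |
| $\rho^2=1-2h^2,\ h\ge\rho$ | $\frac{h^2-\rho^2}{2h}e_*$ | $\frac{(h^2+\rho^2)^2}{4h^2}$ | $h^2$ | $[1,4]$ |
| $\rho=0$ | $\frac h2e_*$ | $\frac{h^2}4$ | $1-h^2$ | $[4,\infty)$ |

In each row $\Phi(X_0,Y_0)=1$. The function $\Phi$ is continuous, homogeneous of degree one, and strictly increasing in $X$. The upper bound of Theorem 4 and $loo\ge2n$ therefore force $X/(2n)\to X_0$ and $loo/\Phi(X,Y)\to1$.

## G Realizing the Examples with the RBF Kernel

Fix $\sigma>0$ and let $K(x,x')=e^{-\|x-x'\|^2/(2\sigma^2)}$. The following is an exact version of the passage from the RBF kernel to the linear kernel in (Keerthi and Lin, 2003).

Suppose that $z_1,\dots,z_l$ are affinely independent. For small $s>0$, put

$$\delta_{ij}=-\frac2{s^2}\ln\Big(1-\frac{s^2\|z_i-z_j\|^2}2\Big).$$

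As $s\to0$, the matrix $\frac12(\delta_{il}+\delta_{jl}-\delta_{ij})_{i,j<l}$ tends to the positive definite Gram matrix of the vectors $z_i-z_l$. So for small $s$ there are points $x_i$ with $\|x_i-x_j\|^2=\sigma^2s^2\delta_{ij}$. They satisfy

$$\|\phi(x_i)-\phi(x_j)\|=s\|z_i-z_j\|.$$

Because of the bias term, (1.1) is invariant under isometries of the feature space. With $C=1/s^2$ we therefore recover the problem for the $z_i$ exactly. This covers F.1, F.3 and F.4.

In F.5 and F.6, first add $\epsilon e_i'$ to each point, where the $e_i'$ are new orthonormal vectors. The points become affinely independent. As $\epsilon\to0$, the primal solutions stay bounded, because both classes are present in the full and reduced problems. Their limit points solve the unperturbed problems.

The reduced solutions exhibited above are unique and their errors are strict, so those errors persist for small $\epsilon$. The radius $R$, the vector $w$ and the optimal value converge. Hence so do $Y$, $e^T\alpha=\|w\|^2+Y$, and $X$.

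Finally, in F.6 the perturbed dual solution is unique by affine independence. The base variables stay at 1 because their slacks stay positive. By symmetry the four added points share one value, which tends to $1/2$ because $w$ converges. Thus $k_\pm=2$ still holds for small $\epsilon$.
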